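# UNIQUENESS OF TWO-LEVEL LATENT CLASS MODELS: THREE DISTINGUISHING ITEMS AND THE CONSTANT √2 − 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exploratory latent class analysis can be interpreted only if no competing structure explains the responses equally well. We study this question for models in which each item has two response levels. The number of classes, their ideal response patterns, their proportions and the levels are all unknown. Suppose that any two true classes differ on at least three items, which is exactly the condition for a nonsingular Fisher information in the unrestricted model. Consider any two-level competitor, with any number of classes, in which no two classes differ on just one item. We prove that if all guessing and slipping probabilities in both models are below $\sqrt2-1\approx0.414$, then equal response distributions force the models to coincide. The result holds for every test length and has no exceptional parameter values. The constant is sharp, neither separation requirement can be lowered, and no such constant exists for three-category items with three levels. When every item uses both of its levels, a criterion that involves only the levels yields a root-$N$ consistent estimator and recovers the partially merged pattern.

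Key words: latent class analysis, binary skills model, partially merged pattern, identifiability, error-correcting codes

## 1. Introduction

Many models for cognitive diagnosis let each item divide the population into two groups. One group answers correctly only by guessing, and the other fails only by slipping. Examples are the binary skills model (Haertel, 1989), the DINA model (Junker and Sijtsma, 2001), and the basic local independence model of knowledge space theory (Falmagne and Doignon, 1988). With equal guessing and slipping, the same model appears in learning theory as noisy population recovery (Lovett and Zhang, 2017).

Chen, Li, Liu and Ying (2017) proposed to learn such groupings from data. Their regularized estimator merges the response probabilities of each item into a few levels. The resulting *partially merged pattern* is then used to order and interpret the classes. Their consistency theory assumes that the true model is globally identifiable and that its Fisher information is nonsingular. The refinement of Xu *et al.* (2026) likewise assumes a consistent initial estimator. The information matrix can be inspected after fitting. Global uniqueness, on which the interpretation depends, cannot be read from it.

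Generic identifiability results (Allman *et al.*, 2009) do not settle the matter, because models with ties form a null set. The strict results of Gordon *et al.* (2023) need items without ties. Results that allow a general unknown pattern divide the test into three parts and require two of them to separate many or all of the classes on their own (Fang *et al.*, 2019; Gu and Xu, 2019; Bowers and Culpepper, 2024), as in the theorem of Kruskal (1977). With $J$ binary items, such conditions allow on the order of $2^{J/2}$ classes. Sharper conditions are available when a conjunctive attribute structure is imposed (Gu and Xu, 2021; Lin and Xu, 2026). Those results cover some designs that ours does not, and they rely on that structure.

We show that for two-level models the local condition gives global uniqueness over a wide range of item quality. The local condition is that any two classes differ on three items, which may be different items for different pairs. It allows as many as $2^J/(J+1)$ classes. Competitors may have any number of classes, provided that they have two levels per item and no two of their classes differ on a single item.

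Our main theorem says that a different competitor can exist only if, on at least two items, its levels and the true levels have cross-ratio exactly $-1$. This is impossible when guessing and slipping are below $\sqrt2-1$ in both models. At $\sqrt2-1$ it does occur, through the duality of linear codes.

The proof adapts two ideas from other fields. The first is the convexity argument of Kempf and Ness (1979), applied to supports without adjacent points as in Franz (2002). The second is the minimal support argument for quantum stabilizer codes (Rains, 1999; Van den Nest *et al.*, 2005). That argument ordinarily depends on the group structure of the code. We show that nonnegativity of the class proportions can take its place, so that the patterns and proportions may be arbitrary.

Section 2 sets up the model and an estimator. Section 3 states the results, and Section 4 shows that their conditions are sharp. Section 5 concludes. The remaining proofs are in the appendix.

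## 2. Two-Level Latent Class Analysis

### 2.1. Latent Class Models and Ideal Response Patterns

Let $\mathbf R=(R^1,\dots,R^J)$ be a vector of binary responses. A latent class model has proportions $\pi_1,\dots,\pi_M>0$ and response probabilities $c_{j,m}\in[0,1]$, and the items are independent within each class. With $u(c)=(1-c,c)^\top$, the table of response probabilities is

$$P=\sum_{m=1}^M\pi_m\,u(c_{1,m})\otimes\cdots\otimes u(c_{J,m}).\tag{1}$$

Two models *coincide* if they have the same $M$ and, after relabeling the classes, the same $\pi_m$ and $c_{j,m}$. They then have the same partially merged pattern and the same partial order of classes.

**Definition 1.** A model is *two-level* on a nonempty set $T$ of items if for each $j\in T$ there are levels $0\le a_j<b_j\le1$ with $c_{j,m}\in\{a_j,b_j\}$ for all $m$. We call $a_j$ the guessing probability and $1-b_j$ the slipping probability.

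One of the two levels may be unused. The *ideal response pattern* of class $m$ is the vector $x\in\{0,1\}^T$ with $x_j=1$ exactly when $c_{j,m}=b_j$. Let $\pi(x)$ be the proportion of subjects with pattern $x$, so that $\pi(x)=0$ for absent patterns. Let $A_j$ be the invertible matrix with columns $u(a_j)$ and $u(b_j)$. The marginal table of the items in $T$ is

$$P_T=\Big(\bigotimes_{j\in T}A_j\Big)\pi.\tag{2}$$

### 2.2. Distinguishing Items

**Definition 2.** The *distance* of a model that is two-level on $T$ is

$$d=\min_{m\ne m'}\#\{j\in T:c_{j,m}\ne c_{j,m'}\},$$

with $d=\infty$ if $M=1$.

Suppose for the rest of this subsection that $T$ contains all items. Two classes that differ on only one item can be replaced by a single class without changing $P$. Hence $d\ge2$ holds in any representation of $P$ that has the fewest possible latent classes. The condition $d\ge3$ has the following meaning.

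**Proposition 1.** Let a model be two-level on all items, with all levels in $(0,1)$. The Fisher information of the unrestricted $M$-class model (1) is nonsingular at this model if and only if $d\ge3$. If $d\le2$, there are different $M$-class models, arbitrarily close to it, with the same table.

The proof is in Appendix A. The first assertion is essentially the tangent space calculation of Catalisano *et al.* (2002).

### 2.3. Harmonic Items

Consider a second two-level model, whose quantities are marked by primes. By (2), the two models have the same table on $T$ exactly when

$$\pi'=\Big(\bigotimes_{j\in T}B_j\Big)\pi,\qquad 
B_j=(A_j')^{-1}A_j=\frac1{b_j'-a_j'}\begin{pmatrix}b_j'-a_j&b_j'-b_j\\ a_j-a_j'&b_j-a_j'\end{pmatrix}.\tag{3}$$

**Definition 3.** Item $j$ is *harmonic* for the two models if

$$(b_j'-a_j)(b_j-a_j')=(a_j'-a_j)(b_j'-b_j).\tag{4}$$

Equivalently, the two pairs of levels have cross-ratio $-1$. It is also equivalent that $B_j$ has permanent zero, where the permanent of $\begin{pmatrix}p&q\\ r&s\end{pmatrix}$ is $ps+qr$.

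### 2.4. Estimation Through the Levels

Let $T$ contain all items. Fix $0<\gamma_0<\sqrt2-1$, and let $\Theta$ be the set of level vectors $\theta=(a_j,b_j)_{j\le J}$ whose guessing and slipping probabilities all lie in $[0,\gamma_0]$. Any table $P$ and any $\theta\in\Theta$ determine a signed vector

$$\pi_{\theta,P}=\Big(\bigotimes_jA_j^{-1}\Big)P .$$

Call two patterns *adjacent* if they differ in one coordinate. We penalize negative mass and mass on adjacent patterns by

$$G(\theta,P)=\sum_x\max\{-\pi_{\theta,P}(x),0\}+\sum_{\{x,y\}\text{ adjacent}}\min\{|\pi_{\theta,P}(x)|,|\pi_{\theta,P}(y)|\}.$$

Given the empirical table $\hat P$ of $N$ independent subjects and a threshold $\tau_N>0$, set

$$\hat\theta\in\arg\min_{\theta\in\Theta}G(\theta,\hat P),\qquad\hat\pi=\pi_{\hat\theta,\hat P},\qquad\hat{\mathcal X}=\{x:\hat\pi(x)>\tau_N\}.\tag{5}$$

The set $\hat{\mathcal X}$ estimates the ideal response patterns, and its size estimates $M$. The procedure resembles rotation to simple structure in factor analysis. It optimizes over $2J$ variables and involves no search over patterns or numbers of classes.

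## 3. Theoretical Properties

We compare two latent class models, with arbitrary numbers of classes $M$ and $M'$, under the following conditions.

**C1** Both models are two-level on the same nonempty set $T$. Items outside $T$ are unrestricted.

**C2** Their distances on $T$ satisfy $d\ge3$ and $d'\ge2$.

**C3** Each $j\in T$ satisfies at least one of the following:

(i) $a_j,\ 1-b_j,\ a_j',\ 1-b_j'$ are all less than $\sqrt2-1$;

(ii) $b_j-a_j$ and $b_j'-a_j'$ both exceed $2-\sqrt2$.

The first theorem places no restriction on the levels and gives a necessary condition for uniqueness to fail.

**Theorem 1.** Let two models satisfy C1 and C2 and have the same response distribution. Then either they coincide, or at least two items in $T$ are harmonic.

The proof is in Appendix B. Condition C3 excludes the second alternative.

**Theorem 2.** Two models that satisfy C1–C3 and have the same response distribution coincide.

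The proof is in Appendix C.

**Remark 1.** Consider all models that are two-level on every item, have guessing and slipping in $(0,\sqrt2-1)$, and have nonsingular information in the sense of Proposition 1. By Theorem 2 this whole family, taken over all $M$ and all patterns, is strictly identifiable up to class labels.

For $J=2^r-1$, the family includes models whose patterns form a Hamming code. These have $M=2^J/(J+1)$ classes, so the unrestricted model has exactly as many parameters as the table has free cells. By comparison, Kruskal's inequality $k_1+k_2+k_3\ge2M+2$, applied to three disjoint sets of items $S_i$, involves ranks $k_i\le\min(M,2^{|S_i|})$. Two of the ranks must exceed $M/2$, which forces $M<2^{J/2+1}$.

**Remark 2.** The responses need not be binary. Let each item have two distinct response distributions $F_{j,0},F_{j,1}$ on an arbitrary space in the first model, and $F'_{j,0},F'_{j,1}$ in the second. Assume C2, with $T$ the set of all items, and assume that the first model uses both distributions of every item. If each of these pairs has total variation distance greater than $2-\sqrt2$, then equal response distributions again force the models to coincide. This is also proved in Appendix C.

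The last theorem turns uniqueness into a rate of convergence, with no further identifiability assumption.

**Theorem 3.** Let the true model be two-level on all items, with levels $\theta^0\in\Theta$, proportions $\pi^0$, pattern set $\mathcal X^0$ and table $P^0$. Suppose that $d\ge3$ and that every item uses both levels. There is a constant $\kappa$, depending only on the true model and $\gamma_0$, such that the estimator (5) satisfies

$$\|\hat\theta-\theta^0\|_\infty+\|\hat\pi-\pi^0\|_\infty\le\kappa\|\hat P-P^0\|_\infty=O_P(N^{-1/2}).\tag{6}$$

If $\tau_N\le\frac12\min_{x\in\mathcal X^0}\pi^0(x)$, then

$$\Pr(\hat{\mathcal X}\ne\mathcal X^0)\le2^{J+1}\exp(-2N\tau_N^2/\kappa^2).$$

In particular, if $\tau_N\to0$ and $\sqrt N\tau_N\to\infty$, the number of classes, the partially merged pattern and the partial order are recovered with probability tending to one.

The proof is in Appendix D.

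## 4. Sharpness of the Conditions

### 4.1. The Constants

Let $\mathcal C\subset\{0,1\}^7$ be the Hamming code, which has 16 words and distance 3. Its dual $\mathcal C^\perp$ has 8 words and distance 4. Give all seven items the levels $0<a<b\le1$, fix $0<t\le a/b$, and let $\pi(x)\propto t^{|x|}$ on $\mathcal C$, where $|x|$ is the number of ones.

The indicator of $\mathcal C$ equals $\frac18\sum_{y\in\mathcal C^\perp}(-1)^{x\cdot y}$. As in the identity of MacWilliams (1963), it follows that

$$P\propto\sum_{y\in\mathcal C^\perp}\ \bigotimes_{j=1}^7\big\{u(a)+(-1)^{y_j}\,t\,u(b)\big\}.$$

Now $u(a)-tu(b)=(1-t)u(a')$ and $u(a)+tu(b)=(1+t)u(b')$, where

$$a'=\frac{a-tb}{1-t},\qquad b'=\frac{a+tb}{1+t},\qquad 0\le a'<b'\le1 .$$

Thus the 16-class model has the same table as an 8-class two-level model with $d'=4$.

Put $\gamma=\sqrt2-1$ and take $a=t=\gamma$ and $b=1$. Then $a'=0$ and $b'=1-\gamma$. In both models, guessing and slipping are at most $\sqrt2-1$, and the two levels differ by $2-\sqrt2$. So neither inequality in C3 can be made weak, even if both models are required to have distance at least 3.

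The construction also works with $a$ and $1-b$ arbitrarily small. Hence restricting only the true levels is not enough, and $d\ge3$ does not give uniqueness among *all* latent class models with at most $M$ classes.

### 4.2. The Distances

Take two items and two classes with patterns $00$ and $11$, and with arbitrarily small positive guessing and slipping. The nearby two-class models given by Proposition 1 are again two-level with distance 2. So $d\ge3$ cannot be replaced by $d\ge2$.

Next, in any two-level model that uses a level $a_1>0$, lower $a_1$ slightly. The old vector $u(a_1)$ is a mixture of the new one and $u(b_1)$. Splitting the affected classes accordingly leaves the table unchanged. So $d'\ge2$ cannot be dropped.

### 4.3. The Number of Levels

One might expect an analogue of Theorem 2 for ideal responses with three categories that are recorded with small error. There is none.

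**Proposition 2.** For every integer $k\ge1$ and every $\varepsilon>0$, there are two different latent class models for three-category items with the same response distribution and the following properties. They share a set of ideal patterns in $\{0,1,2\}^J$, any two of which differ on more than $k$ items. The distribution of each response depends only on its ideal value, and the response equals that value with probability greater than $1-\varepsilon$.

*Proof.* Index $J=3^n$ items by the points of $\mathbb F_3^n$. Let $\mathcal D$ consist of the value vectors of polynomials of degree at most $k$, and let the ideal pattern $X$ be uniform on $\mathcal D^\perp$. Given at most $k$ points, some product of fewer than $k$ affine functions vanishes at all of them but one. So every nonzero word of $\mathcal D^\perp$ has more than $k$ nonzero entries.

Let $\omega=e^{2\pi i/3}$ and $R^j=X_j+E_j \pmod 3$. The errors are independent of each other and of $X$, with

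$$\Pr(E_j=e)=\tfrac13\{1+2\lambda\cos(\phi-2\pi e/3)\},$$

so that $\mathbb E\,\omega^{E_j}=\lambda e^{i\phi}$. If $v\in\mathbb F_3^J$ has $n_1$ ones and $n_2$ twos, then

$$\mathbb E\,\omega^{v\cdot\mathbf R}=\mathbf 1\{v\in\mathcal D\}\,\lambda^{n_1+n_2}e^{i\phi(n_1-n_2)}.$$

By the theorem of Ax (1964), the number of zeros in $\mathbb F_3^n$ of a polynomial of degree at most $k$ is divisible by $3^{\lceil n/k\rceil-1}$. For $v\in\mathcal D$ this applies to both $n_1$ and $n_2$. Hence $\phi=0$ and $\phi=2\pi/3^{\lceil n/k\rceil-1}$ give the same distribution of $\mathbf R$.

Fix $\lambda<1$ close to one, and then take $n$ large. Both error laws are then valid, they are different, and each puts mass greater than $\max(1-\varepsilon,1/2)$ at zero. □

## 5. Discussions and Summary

In a two-level model, three distinguishing items per pair of classes are necessary for the unrestricted model to be even locally identifiable. We have shown that they also determine the classes globally, among two-level models without adjacent patterns, when guessing and slipping are below $\sqrt2-1$ throughout. No single-attribute items, attribute structure, known number of classes or genericity is needed. A continuity argument near the noiseless model would give an error bound that depends on the design. The bound here is universal, and Proposition 2 shows that this is special to two levels.

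The results have three limitations. First, items with more than two levels are covered only when a common set of two-level items already satisfies C2. Second, we do not know whether $d'\ge2$ can be replaced by $M'\le M$ in Theorem 2. By Section 2.2 it can when $T$ contains all items and $M$ is the smallest number of classes that reproduces the table. Third, the constant in Theorem 3 is not explicit, and we claim no efficient algorithm for minimizing $G$.

## Appendix

### A. Proof of Proposition 1

*Proof.* All cells of $P$ are positive. So the information is nonsingular exactly when the partial derivatives of $P$ are linearly independent.

Apply $\bigotimes_jA_j^{-1}$ to these derivatives. Write $e_x$ for the standard basis vectors, $x^m$ for the pattern of class $m$, and $x^{m,j}$ for that pattern with coordinate $j$ flipped. The derivative in $c_{j,m}$ becomes a nonzero multiple of $e_{x^{m,j}}-e_{x^m}$. For $m<M$, the derivative in $\pi_m$ becomes $e_{x^m}-e_{x^M}$.

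All these vectors have coordinate sum zero, so adjoining $e_{x^M}$ does not affect whether they are independent. The resulting $M(J+1)$ vectors span the coordinate space of the union of the Hamming balls of radius one around the $x^m$. They are independent exactly when these balls are disjoint, that is, when $d\ge3$.

Now let two classes differ on item $j$ and on at most one other item $k$. Multiply the deviations of their two probabilities for item $j$ from their weighted mean by $t$. If there is an item $k$, multiply the corresponding deviations by $1/t$. Within the union of the two classes, the means and the covariance of these items are unchanged, and therefore so is their joint distribution. For $t\ne1$ near one, this gives a different model with the same table. □

### B. Proof of Theorem 1

*Proof.* Let $n\ge1$. Call $(\psi,\psi';B_1,\dots,B_n)$ an *admissible system* if:

- $\psi$ and $\psi'$ are nonzero nonnegative vectors indexed by $\{0,1\}^n$;
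- the $B_j$ are invertible real $2\times2$ matrices, and $\psi'=(\bigotimes_jB_j)\psi$;
- distinct points in the support of $\psi$ differ in at least three coordinates, and distinct points in the support of $\psi'$ differ in at least two.

Call a matrix *full* if it has no zero entry. We use three lemmas, which are proved in Appendix E. The first is the main step.

**Lemma 1.** If every matrix of an admissible system is full, then at least two of the matrices have permanent zero.

**Lemma 2.** The same conclusion holds if at least one matrix is full.

**Lemma 3.** If no matrix of an admissible system is full, then for every $x$ in the support of $\psi$ and every $j$, column $x_j$ of $B_j$ has exactly one nonzero entry.

By C1, C2 and (3), the two models form an admissible system with $\psi=\pi$ and $\psi'=\pi'$. Suppose that at most one item is harmonic. By Lemma 2 no $B_j$ is full, so Lemma 3 applies.

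The columns of $B_j$ sum to one, so the single nonzero entry in Lemma 3 equals one. Since $A_j=A_j'B_j$, every level used by the first model is a level of the second. Moreover, $\bigotimes_jB_j$ sends the basis vector of each class of the first model to the basis vector of the second model that has the same response probabilities on $T$. By (3), the two models have the same classes on $T$, with the same proportions. Label them alike.

Finally, let $j\notin T$. The table of the probabilities that $R^j=1$ jointly with each response pattern on $T$ is

$$\sum_m\pi_mc_{j,m}\bigotimes_{k\in T}u(c_{k,m}).$$

The product vectors here are distinct columns of the invertible matrix in (2). The coefficients are therefore determined, and $c_{j,m}=c'_{j,m}$. □

### C. Proof of Theorem 2 and Remark 2

*Proof of Theorem 2.* By Theorem 1, it suffices to show that no item is harmonic. Suppose that (4) holds for some item, and omit its index.

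Assume C3(i). Put $\gamma=\sqrt2-1$, so that $\gamma^2=1-2\gamma$. The left side of (4) is positive, so $a'-a$ and $b'-b$ are nonzero and have the same sign. Equation (4) and condition C3(i) are symmetric in the two models, so we may take both differences positive. Then

$$b-a'=\frac{a'-a}{b'-a}\,(b'-b)\le\frac{a'}{b'}\,(b'-b)\le a'(1-b)<\gamma^2=1-2\gamma<b-a',$$

a contradiction.

Assume C3(ii). Put $g=b-a$, $g'=b'-a'$, $v=b'-a$ and $w=b-a'$. We always have $g+g'=v+w$ and $gg'=vw+(a'-a)(b'-b)$. So (4) gives $gg'=2vw$. Since $v,w\le1$,

$$(2-g)(2-g')=2+2(1-v)(1-w)\ge2 .$$

Both factors on the left lie in $[1,\sqrt2)$, a contradiction. □

*Proof of Remark 2.* Products of the distributions $F_{k,x_k}$ over distinct patterns are linearly independent. Fix $j$. The two slices of $\pi$ at $x_j=0$ and $x_j=1$ are nonzero and have disjoint supports. The joint distribution is therefore $F_{j,0}\otimes\nu_0+F_{j,1}\otimes\nu_1$, with linearly independent measures $\nu_0,\nu_1$ on the other items.

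It follows that the measures $\Pr(R^j\in\cdot\,,\ E)$, for events $E$ determined by the other items, span the plane generated by $F_{j,0}$ and $F_{j,1}$. They also lie in the plane generated by $F'_{j,0}$ and $F'_{j,1}$, so the two planes agree.

The probability measures in this plane form a segment, say $(1-c)H_{j,0}+cH_{j,1}$ for $c\in[0,1]$. In the coordinates $c$, the two models become binary two-level models. Their tables are equal, because products of the $H_{j,0},H_{j,1}$ are linearly independent. The total variation distance between two points of the segment is at most the difference of their coordinates. Hence C3(ii) holds, and Theorem 2 applies. □

### D. Proof of Theorem 3

*Proof.* We have $G(\theta^0,P^0)=0$. Conversely, suppose that $G(\theta,P^0)=0$. Then $\pi_{\theta,P^0}$ is nonnegative and has no adjacent points in its support. It sums to one, because the columns of each $A_j$ do. It therefore defines a two-level model with table $P^0$ and distance at least 2. By Theorem 2 this model coincides with the true one. Every true level is used, so $\theta=\theta^0$.

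We next show that $G(\cdot,P^0)$ grows at least linearly near $\theta^0$. Let $h=\|\theta-\theta^0\|_\infty$. By (3), $\pi_{\theta,P^0}=(\bigotimes_jB_j)\pi^0$ with $B_j=I+O(h)$. Choose an item $j$ and one of its levels at which the difference $h$ is attained. The off-diagonal entry in the corresponding column of $B_j$ has modulus at least $h$.

Take $x\in\mathcal X^0$ that uses this level, and let $y$ be $x$ with coordinate $j$ flipped. Every other member of $\mathcal X^0$ differs from $y$ in at least two coordinates. Therefore

$$\pi_{\theta,P^0}(x)=\pi^0(x)+O(h),\qquad|\pi_{\theta,P^0}(y)|\ge\pi^0(x)h-O(h^2).$$

So $G(\theta,P^0)\ge\frac h2\min_{\mathcal X^0}\pi^0$ for all small $h$. Away from $\theta^0$ the function is continuous and positive. As $\Theta$ is compact, there is $\kappa_1>0$ with

$$G(\theta,P^0)\ge\kappa_1\|\theta-\theta^0\|_\infty\qquad\text{for all }\theta\in\Theta.$$

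On $\Theta$ we have $b_j-a_j\ge1-2\gamma_0>0$. Thus $\pi_{\theta,P}$ and $G(\theta,P)$ are Lipschitz in $(\theta,P)$ for $\theta\in\Theta$ and probability tables $P$. Let $\kappa_2$ be a Lipschitz constant of $G$ in $P$. Since $G(\hat\theta,\hat P)\le G(\theta^0,\hat P)$,

$$\kappa_1\|\hat\theta-\theta^0\|_\infty\le G(\hat\theta,P^0)\le2\kappa_2\|\hat P-P^0\|_\infty.$$

The Lipschitz property of $\pi_{\theta,P}$ now gives (6).

Under the stated condition on $\tau_N$, the event $\kappa\|\hat P-P^0\|_\infty<\tau_N$ implies $\hat{\mathcal X}=\mathcal X^0$. Hoeffding's inequality and a union bound over the $2^J$ cells complete the proof. □

### E. Proof of Supporting Lemmas

*Proof of Lemma 1.* There are four steps.

**Step 1. After rescaling, every $B_j$ is orthogonal.** Let $D_j,D_j'$ be positive diagonal matrices. We may replace $B_j$ by $D_j'B_jD_j^{-1}$, $\psi$ by $(\bigotimes D_j)\psi$, and $\psi'$ by $(\bigotimes D'_j)\psi'$. This preserves admissibility and fullness, and it does not change which permanents vanish.

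Write $B_j=\begin{pmatrix}p&q\\ r&s\end{pmatrix}$. Multiply the second row by $\sqrt{|pq/rs|}$ and the second column by $\sqrt{|pr/qs|}$, and then multiply the matrix by a positive scalar. In this way we arrange that

$$|p|=|s|,\qquad|q|=|r|,\qquad|\det B_j|=1 .$$

Both $B_j^\top B_j$ and $B_jB_j^\top$ are now positive definite, with equal diagonal entries and determinant one. With $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, there are thus real numbers $t_j,t_j'$ such that

$$B_j^\top B_j=e^{t_jX},\qquad B_jB_j^\top=e^{t_j'X}.$$

Conjugation by $B_j$ takes the first matrix to the second, and hence takes the logarithm of the first to that of the second. So $B_j(t_jX)=(t_j'X)B_j$.

Let $X_j$ be the operator that flips coordinate $j$. Put $L=\sum_jt_jX_j$, $L'=\sum_jt_j'X_j$ and $B=\bigotimes_jB_j$. Then $B^\top B=e^L$ and $L'B=BL$. Neither support contains adjacent points, so

$$\langle\psi,L\psi\rangle=0,\qquad\langle\psi,e^LL\psi\rangle=\langle\psi',L'\psi'\rangle=0 .$$

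Subtracting gives $\langle\psi,(e^L-I)L\psi\rangle=0$. The matrix $L$ is symmetric, and $(e^\ell-1)\ell>0$ for every real $\ell\ne0$. Hence $L\psi=0$.

No two points in the support of $\psi$ are at distance two, so the vectors $X_j\psi$ are mutually orthogonal. Therefore $0=\|L\psi\|^2=\|\psi\|^2\sum_jt_j^2$, and each $B_j$ is orthogonal. Normalize so that $\|\psi\|=\|\psi'\|=1$ in the Euclidean norm.

**Step 2. A minimal set of coordinates.** For $S\subseteq\{1,\dots,n\}$, define a matrix indexed by $\{0,1\}^S$ through

$$\rho_S(x,y)=\sum_{v\in\{0,1\}^{S^c}}\psi(x,v)\psi(y,v),$$

and define $\rho'_S$ from $\psi'$ in the same way. Both matrices have nonnegative entries and trace one. With $B_S=\bigotimes_{j\in S}B_j$, orthogonality of the remaining matrices gives

$$\rho_S'=B_S\,\rho_S\,B_S^\top.\tag{7}$$

So $\rho_S$ is a multiple of the identity exactly when $\rho'_S$ is. This holds for $S=\emptyset$. It fails for $S=\{1,\dots,n\}$, where the matrix has rank one. Fix a set $S$ that is minimal under inclusion among those for which it fails.

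Let $x\ne y$ in $\{0,1\}^S$ agree in some coordinate $j$. Deleting this coordinate gives an off-diagonal entry of $\rho_{S\setminus\{j\}}$, which is zero by minimality. That entry is a sum of two nonnegative entries of $\rho_S$, one of which is $\rho_S(x,y)$. Hence

$$\rho_S(x,y)=0\quad\text{unless }y=x\text{ or }y=\bar x,\tag{8}$$

where $\bar x$ is the complementary pattern. Define

$$\alpha=\sum_x(-1)^{|x|}\rho_S(x,x),\qquad\beta=\sum_x\rho_S(x,\bar x).$$

By minimality, the diagonal entries at any two adjacent patterns sum to $2^{1-|S|}$. So their deviations from $2^{-|S|}$ alternate in sign, and

$$\rho_S(x,x)=2^{-|S|}\{1+(-1)^{|x|}\alpha\}.$$

If $\beta=0$, nonnegativity makes every $\rho_S(x,\bar x)$ zero. Since $\rho_S$ is not a multiple of the identity, $(\alpha,\beta)\ne(0,0)$.

The same argument gives (8) for $\rho_S'$ and a pair $(\alpha',\beta')\ne(0,0)$. The conditions on the two supports also give

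$$\beta=0\ \text{ if }|S|\le2,\qquad\beta'=0\ \text{ if }|S|=1.\tag{9}$$

**Step 3. An identity between multilinear forms.** For $j\in S$, let $z_j,w_j$ be variables, and define linear forms $z'_j,w'_j$ in them by

$$W_j=\begin{pmatrix}z_j&w_j\\ w_j&-z_j\end{pmatrix},\qquad B_jW_jB_j^\top=\begin{pmatrix}z_j'&w_j'\\ w_j'&-z_j'\end{pmatrix}.$$

The forms $z_j'$ and $w_j'$ are linearly independent, because conjugation is invertible. Orthogonality of $B_j$ means that $(r,s)=\pm(-q,p)$. Direct multiplication then gives

$$z_j'=(p^2-q^2)z_j+2pq\,w_j,\qquad w_j'=2pr\,z_j+(ps+qr)w_j,\tag{10}$$

and $|p^2-q^2|=|ps+qr|$. The coefficients $2pq$ and $2pr$ are nonzero, since $B_j$ is full. If its permanent is nonzero, all four coefficients in (10) are nonzero.

By (7),

$$\operatorname{tr}\Big(\rho_S\bigotimes_{j\in S}W_j\Big)=\operatorname{tr}\Big(\rho'_S\bigotimes_{j\in S}B_jW_jB_j^\top\Big).$$

By (8), this reads

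$$\alpha\prod_{j\in S}z_j+\beta\prod_{j\in S}w_j=\alpha'\prod_{j\in S}z_j'+\beta'\prod_{j\in S}w_j'.\tag{11}$$

**Step 4. Consequences of the identity.** Suppose that $S=\{j\}$. By (9), identity (11) becomes $\alpha z_j=\alpha'z_j'$ with $\alpha'\ne0$. This is impossible, because $w_j$ has a nonzero coefficient in $z'_j$. So $|S|\ge2$.

It remains to show that $B_k$ has permanent zero for every $k\in S$. Suppose that this fails for some $k$. Let $U,V,U',V'$ be the products of $z_j,w_j,z_j',w_j'$, respectively, over $j\in S\setminus\{k\}$. The forms $U,V$ are linearly independent, and so are $U',V'$. Comparing the coefficients of $z_k$ and of $w_k$ in (11) gives

$$\alpha U=\alpha'\lambda_1U'+\beta'\lambda_2V',\qquad\beta V=\alpha'\lambda_3U'+\beta'\lambda_4V',\tag{12}$$

where all four $\lambda_i$ are nonzero by (10). Since $(\alpha',\beta')\ne(0,0)$, both right sides are nonzero. Hence $\alpha\ne0$ and $\beta\ne0$, and (9) forces $|S|\ge3$.

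Regard the first identity in (12) as an identity of coefficient matrices. Rows are indexed by the two variables of one coordinate in $S\setminus\{k\}$. Columns are indexed by the monomials in the other coordinates of $S\setminus\{k\}$, of which there is at least one. The left side has rank one. The right side would have rank two if $\alpha'$ and $\beta'$ were both nonzero. So exactly one of them is nonzero.

The two right sides of (12) are then proportional, and hence so are $U$ and $V$. This contradiction proves the lemma. □

*Proof of Lemma 2.* We remove the coordinates whose matrices are not full, one at a time. Let $j$ be such a coordinate. Exchanging the labels 0 and 1 in coordinate $j$ of $\psi$ or of $\psi'$ permutes the columns or rows of $B_j$ and preserves admissibility. We may therefore assume that

$$B_j=\begin{pmatrix}p&q\\0&s\end{pmatrix},\qquad ps\ne0 .$$

Let $\psi_0,\psi_1$ and $\psi_0',\psi_1'$ be the slices at coordinate $j$, and let $\tilde B=\bigotimes_{k\ne j}B_k$. Then

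$$\psi_1'=s\tilde B\psi_1,\qquad\psi_0'=\tilde B(p\psi_0+q\psi_1).$$

If $\psi_1\ne0$, keep the pair $(\psi_1,\psi_1')$. Otherwise keep $(\psi_0,\psi_0')$, for which $\psi_0'=p\tilde B\psi_0$. Absorb the nonzero scalar $s$ or $p$ into one of the remaining matrices.

Slices inherit nonnegativity and the distance conditions, so the smaller system is admissible. The process ends with a nonempty system whose matrices are nonzero multiples of the original full matrices. Lemma 1 applies to that system. □

*Proof of Lemma 3.* Relabel as in the preceding proof, so that $B_j=\begin{pmatrix}p_j&q_j\\0&s_j\end{pmatrix}$ for every $j$. Let $Q=\{j:q_j\ne0\}$. We must show that every point in the support of $\psi$ is zero on $Q$.

The entry of $\bigotimes_jB_j$ in row $y$ and column $v$ is nonzero exactly when $y$ is obtained from $v$ by changing some, possibly none, of its ones in $Q$ to zeros. Choose $x$ in the support of $\psi$ with the largest number of ones in $Q$. Suppose that $x_j=1$ for some $j\in Q$, and let $y$ be $x$ with this coordinate changed to zero.

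By maximality, $x$ is the only support point that contributes to $\psi'(x)$. So $\psi'(x)\ne0$.

Again by maximality, a support point that contributes to $\psi'(y)$ differs from $y$ in at most one coordinate. It is then within distance two of $x$, so it equals $x$. Since $x$ does contribute, $\psi'(y)\ne0$.

The support of $\psi'$ thus contains the adjacent points $x$ and $y$, contrary to admissibility. □
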